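# Optimal Variance Estimation and Inference for the Ordinary Least Squares Interpolator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ordinary least squares (OLS) interpolates the data, its residuals carry no information about the noise. Shen, Song, Ding and Sekhon showed that leave-one-out residuals still give a variance estimator that is conservative in expectation. We strengthen their theorem to an optimality theory for every fixed design. We determine (i) the exact finite-sample frontier between a bias bound and the variance at zero signal, over all estimators; (ii) the minimax risk, up to universal constants; and (iii) the minimax excess of an upper confidence bound, with its sharp asymptotic constant. Under interpolation, the normalized squared norm of the interpolator is the only estimator that attains the smallest possible bias bound. Under Gaussian errors, we also obtain confidence intervals that are valid for every coefficient vector, and we characterize the cost of not knowing the signal strength. For a square standard normal design, the optimal rate is $n^{-1/3}$, whereas the variance of the leave-one-out estimator stays bounded away from zero.

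**Keywords:** conservative inference; Gauss–Markov theorem; leave-one-out; minimax risk.

## 1 Introduction

### 1.1 Inference when the residuals vanish

Most work on benign overfitting concerns prediction. Shen et al. (2023) turned to estimation and inference for the OLS interpolator $\hat\beta=X^\dagger y$ in the model $y=X\beta+\varepsilon$, with a fixed design $X\in\mathbb R^{n\times p}$. Inference requires an estimate of the noise variance $\sigma^2$, and the usual one is unavailable when $X$ has full row rank.

Their solution uses the leave-one-out residuals $\tilde\varepsilon=D^{-1}Gy$, where $G=(XX^\top)^{-1}$ and $D=\operatorname{diag}(G)$:
$$\hat\sigma^2_{\rm LOO}=y^\top A_{\rm LOO}\,y,\qquad A_{\rm LOO}=\frac{GD^{-2}G}{\operatorname{tr}(GD^{-2}G)}.$$
Their Theorem 5.7 computes the bias of this estimator and shows that it is nonnegative. Yang and Shen (2024) obtained similar identities under partial regularization. These results do not say how much bias is unavoidable, when consistency is possible, or how to guarantee coverage.

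Sharper results are known in neighboring settings. Dicker (2014), Janson et al. (2017) and Verzelen and Gassiat (2018) treat random designs, with guarantees that average over $X$. For fixed designs, Buckley et al. (1988) find the minimax nonnegative *quadratic* estimator in nonparametric regression, and Golubev and Krymova (2017) prove upper bounds for spectral estimators. Here we condition on an arbitrary $X$ and compete against all procedures.

### 1.2 Contributions

Our results concern one family of conservative estimators $\hat\sigma^2_b$. They are summarized in Table 1.

*Estimation results.*

(a) *A Gauss–Markov theorem for the variance.* Consider all estimators that are unbiased at $\beta=0$ and have bias at most $b\|\beta\|^2$. We find every feasible $b$, and show that $\hat\sigma_b^2$ uniquely minimizes the variance at $\beta=0$.

(b) *Minimax risk.* We express the minimax risk over Euclidean balls in terms of the eigenvalues of $XX^\top$, with no condition on the design.

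*Inferential results.*

(a) *Confidence bounds.* We give upper confidence bounds for $\sigma^2$ that are valid for all $\beta$ and asymptotically minimax, including the constant. We also describe, up to constants, what can be achieved over all signal strengths simultaneously.

(b) *Confidence intervals.* We give valid intervals for identifiable linear functionals, and a matching lower bound on their length.

**Table 1.** Main results.

| Result | Quantity | Precision |
|---|---|---|
| Theorem 3.1 | Bias–variance frontier | Exact, finite-sample |
| Theorem 3.3 | Minimax risk | Up to constants, finite-sample |
| Theorem 4.2 | Excess of a confidence bound | Sharp constant |
| Theorem 4.3 | Cost of unknown signal strength | Up to constants, finite-sample |
| Theorem 4.4 | Length of a confidence interval | Sharp constant |

**Remark 1.1 (Scope).** Conservativeness needs only two moments. Finite-sample coverage is proved for Gaussian errors. So are the lower bounds, which therefore hold in any larger model. Our bias comparisons are worst-case comparisons over balls, and $\hat\sigma^2_{\rm LOO}$ may have the smaller bias at a particular $\beta$.

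### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $z_a$ for the upper $a$-quantile of the standard normal law, whose density and distribution function are $\phi$ and $\Phi$. The variables $\zeta_1,\dots,\zeta_n$ are independent standard normals. The design $X\ne0$ may have any shape and rank. Let
$$XX^\top=\sum_{i=1}^n\lambda_iu_iu_i^\top,\qquad 0\le\lambda_1\le\dots\le\lambda_n,\qquad T_k=\sum_{i=k}^n\frac1{\lambda_i},$$
with orthonormal $u_i$ and the conventions $1/0=\infty$, $1/\infty=0$ and $T_{n+1}=0$. Put $b_0=1/T_1$. For $\rho\ge0$, let
$$\Theta(\rho)=\{(\beta,\sigma):\sigma>0,\ \|\beta\|^2\le\rho\sigma^2\}.$$

## 2 The capped variance estimator

### 2.1 Definition and basic properties

**Assumption 2.1.** $y=X\beta+\varepsilon$, with $\mathbb E\varepsilon=0$ and $\operatorname{Cov}(\varepsilon)=\sigma^2I_n$ for some $\sigma>0$.

**Assumption 2.2.** Assumption 2.1 holds and $\varepsilon$ is Gaussian.

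**Definition 2.3.** For $b\ge b_0$, set $h_i=b/\lambda_i$ if $\lambda_i>0$, and $h_i=\infty$ otherwise. Since $\sum_ih_i\ge1$, there is a smallest $\tau$ with $\sum_i\min(\tau,h_i)=1$. The *capped estimator* is
$$\hat\sigma_b^2=y^\top W_by,\qquad W_b=\sum_iw_i(b)u_iu_i^\top,\qquad w_i(b)=\min(\tau,h_i).$$

Truncated spectral weights of a closely related form appear in Buckley et al. (1988).

**Proposition 2.4.** *Under Assumption 2.1, $0\le\mathbb E\hat\sigma_b^2-\sigma^2\le b\|\beta\|^2$. If $b=1/T_k$, then $\|w(b)\|^2\le\|w(b)\|_\infty\le1/k$.*

*Proof.* With $\xi=\varepsilon/\sigma$ and $\mu=X\beta/\sigma$,
$$\hat\sigma_b^2/\sigma^2=\xi^\top W_b\xi+2\mu^\top W_b\xi+B,\qquad B=\mu^\top W_b\mu.\tag{1}$$
The first term has mean one. The second has mean zero and variance at most $4\|w\|_\infty B$. Since $\lambda_iw_i\le b$, we have $0\le B\le b\|\beta\|^2/\sigma^2$.

For the last claim, it suffices to show that $\sum_i\min(1/k,h_i)\ge1$. If $h_k\ge1/k$, the first $k$ terms sum to one. Otherwise, the terms with $i\ge k$ sum to $bT_k=1$. ∎

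### 2.2 The classical regime

If $\operatorname{rank}X<n$, then $b_0=0$ and $\hat\sigma_0^2=\|y-X\hat\beta\|^2/(n-\operatorname{rank}X)$ is the usual unbiased estimator. Larger values of $b$ also use directions in which the design is weak.

### 2.3 The high-dimensional regime

If $\operatorname{rank}X=n$, then $b_0=1/\operatorname{tr}G$ and
$$\hat\sigma_{b_0}^2=\frac{\|\hat\beta\|^2}{\operatorname{tr}G}=\frac{\sum_iG_{ii}\,y_i\tilde\varepsilon_i}{\sum_iG_{ii}}.\tag{2}$$
This statistic is not new. It is the ridgeless limit of the estimator of Liu et al. (2020), and it is equation (16) of Yang and Shen (2024) when every covariate is penalized. Our contribution is its optimality.

## 3 Point estimation

### 3.1 Setting

Under Assumption 2.2 and for $b\ge0$, let $\mathcal C_b$ be the class of all square-integrable estimators $S(y)$ such that
$$\mathbb E_{0,\sigma}S=\sigma^2\quad\text{and}\quad\mathbb E_{\beta,\sigma}S\le\sigma^2+b\|\beta\|^2\qquad\text{for all }\beta,\sigma.$$
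Its members need not be quadratic, nonnegative or conservative.

If $A\succeq0$ has trace one, then $y^\top Ay$ belongs to $\mathcal C_{b(A)}$, where $b(A)=\|X^\top AX\|_{\rm op}$. Its largest bias over $\|\beta\|\le R$ is exactly $b(A)R^2$. This applies in particular to $\hat\sigma^2_{\rm LOO}$.

### 3.2 A Gauss–Markov theorem for the variance

**Theorem 3.1.** *Let Assumption 2.2 hold.*

*(a) The class $\mathcal C_b$ is nonempty if and only if $b\ge b_0$.*

*(b) For every $S\in\mathcal C_b$ and every $\sigma$,*
$$\operatorname{Var}_{0,\sigma}(S)\ \ge\ 2\sigma^4\|w(b)\|^2+\mathbb E_{0,\sigma}(S-\hat\sigma_b^2)^2.$$
*The first term on the right equals $\operatorname{Var}_{0,\sigma}(\hat\sigma_b^2)$.*

*(c) If $\operatorname{rank}X=n$, then (2) is the only member of $\mathcal C_{b_0}$, up to null sets.*

The optimal estimator is conservative, although the class does not require this. Part (b) combines a covariance inequality in the style of Bhattacharyya (1946) with the constraints that the bias bound places on the mean of $S$.

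**Corollary 3.2.** *Let Assumption 2.2 hold, with $\operatorname{rank}X=n$ and $b=b(A_{\rm LOO})$.*

*(a) Unless $XX^\top$ is a multiple of $I_n$, the estimator (2) has strictly smaller maximum bias than $\hat\sigma^2_{\rm LOO}$ on every ball $\|\beta\|\le R$ with $R>0$.*

*(b) The maximum bias of $\hat\sigma_b^2$ on each such ball is at most that of $\hat\sigma^2_{\rm LOO}$. Its variance at $\beta=0$ is strictly smaller, unless the two estimators coincide.*

*Proof.* Part (b) follows from Theorem 3.1(b). For part (a), $b\ge b_0$, and equality forces $GD^{-2}G\propto G$. Then $G\propto D^2$, so $G=D$ is a multiple of $I_n$. ∎

### 3.3 Minimax risk

Define
$$r(\rho)=\min_{1\le k\le n}\left\{\frac1{\sqrt k}+\frac\rho{T_k}\right\},\qquad \mathcal R(S,\rho)=\sup_{\Theta(\rho)}\left\{\mathbb E\,(S/\sigma^2-1)^2\right\}^{1/2}.$$

**Theorem 3.3.** *(a) Let Assumption 2.1 hold with independent errors satisfying $\mathbb E\varepsilon_i^4\le K\sigma^4$. If $k$ attains $r(\rho)$, then*
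$$\mathcal R(\hat\sigma^2_{1/T_k},\rho)\le(1+\sqrt{K+1})\,r(\rho).$$

*(b) Under Assumption 2.2, every estimator satisfies $\mathcal R(S,\rho)\ge\min\{1/8,\ r(\rho)/40\}$.*

The zero estimator has risk one, so the minimax risk has order $\min\{1,r(\rho)\}$ for every design. Uniform consistency is possible exactly when $r(\rho)\to0$, and a conservative estimator then attains the optimal rate.

## 4 Inference

### 4.1 Setting

Throughout this section, Assumption 2.2 holds and $\alpha\in(0,1/4]$ is fixed. A statistic $U$ is a *valid bound* if $\mathbb P_{\beta,\sigma}(U<\sigma^2)\le\alpha$ for all $\beta\in\mathbb R^p$ and $\sigma>0$. Its *excess* is
$$\mathcal E_U(\rho)=\inf\left\{\delta\ge0:\ \mathbb P_{\beta,\sigma}\{U\le(1+\delta)\sigma^2\}\ge1-\alpha\text{ on }\Theta(\rho)\right\}.$$
The radius $\rho$ enters only the measure of accuracy, so a wrong guess of $\rho$ does not affect validity.

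Let $q_b(a)$ be the lower $a$-quantile of $\sum_iw_i(b)\zeta_i^2$, and put $U_b(a)=\hat\sigma_b^2/q_b(a)$.

**Proposition 4.1.** *For all $\beta$, $\sigma$ and $a\in(0,1)$, we have $\mathbb P_{\beta,\sigma}\{U_b(a)<\sigma^2\}\le a$.*

*Proof.* The variables $(u_i^\top y)^2/\sigma^2$ are independent noncentral chi-squares, each stochastically at least as large as $\zeta_i^2$. ∎

### 4.2 Sharp confidence bounds

Let $\kappa=2\sqrt2\,z_\alpha$ and
$$\Delta=\min_{b\ge b_0}\{\kappa\|w(b)\|+\rho b\}.\tag{3}$$

**Theorem 4.2.** *Consider any sequence of pairs $(X,\rho)$ such that either (i) $\Delta\to0$, or (ii) $\operatorname{rank}X=n$ and $\lambda_1T_1\to\infty$. If $b$ attains (3), then*
$$\inf_{U\text{ valid}}\mathcal E_U(\rho)=(1+o(1))\Delta\qquad\text{and}\qquad\mathcal E_{U_b(\alpha)}(\rho)=(1+o(1))\Delta.$$

Case (i) imposes no regularity on the spectrum. Case (ii) asks only that the effective rank of $G$ diverge, and covers situations in which consistency is impossible. Obtaining a least favorable Gaussian prior from a convex program is an idea from minimax signal detection (Ermakov, 1990). See also Donoho and Nussbaum (1990) on quadratic functionals.

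### 4.3 Unknown signal strength

An *allocation* is a vector $\pi\in[0,1]^n$ with $\sum_k\pi_k\le1$ and $\pi_1\ge1/2$. Define
$$U^\pi=\min_{k:\pi_k>0}U_{1/T_k}(\alpha\pi_k),\qquad\Psi_\pi(\rho)=\min_{k:\pi_k>0}\left\{\sqrt{\frac{\log(e/\pi_k)}k}+\frac\rho{T_k}\right\}.$$

**Theorem 4.3.** *The following hold for every design.*

*(a) Each $U^\pi$ is valid, and $\mathcal E_{U^\pi}(\rho)\le C_\alpha\Psi_\pi(\rho)$ for all $\rho$, where $C_\alpha$ depends only on $\alpha$.*

*(b) For each valid $U$, there is an allocation $\pi$ with $\mathcal E_U(\rho)\ge\Psi_\pi(\rho)/32$ for all $\rho$.*

Every valid bound is therefore matched, up to a constant and at all radii at once, by some $U^\pi$. Spreading the free mass evenly over the powers of two gives a tuning-free bound with excess $O(r(\rho)\sqrt{\log\log n})$.

Golubev and Krymova (2017) also select a tuning parameter by minimizing an inflated variance estimate. The mixing over scales in our lower bound follows an idea from adaptive testing (Spokoiny, 1996).

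### 4.4 Confidence intervals for linear functionals

Let $v\ne0$ lie in the row space of $X$, and put $\ell=(X^\dagger)^\top v$. With $a=\alpha\|w(b)\|/2$, define
$$\mathrm{CI}_b=\left[v^\top\hat\beta\ \pm\ z_{(\alpha-a)/2}\,\|\ell\|\sqrt{U_b(a)}\right].$$

**Theorem 4.4.** *(a) For every $X$, $\beta$ and $\sigma$, the interval $\mathrm{CI}_b$ contains $v^\top\beta$ with probability at least $1-\alpha$.*

*(b) If $\|w(b)\|\to0$, then uniformly in $(\beta,\sigma)$,*
$$\mathbb E|\mathrm{CI}_b|\le(1+o(1))\,2z_{\alpha/2}\|\ell\|\sqrt{\sigma^2+b\|\beta\|^2}.$$

*(c) Suppose $\operatorname{rank}X=n$, $\lambda_1T_1\to\infty$ and $\lambda_1\rho\to\infty$. Every interval $\mathrm{CI}$ with the coverage in (a) satisfies*
$$\sup_{\Theta(\rho)}\mathbb E|\mathrm{CI}|/\sigma\ge(1-o(1))\,2z_{\alpha/2}\|\ell\|\sqrt{1+\rho/\operatorname{tr}G}.$$
*The interval $\mathrm{CI}_{b_0}$, which does not depend on $\rho$, attains this bound.*

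**Remark 4.5 (Non-Gaussian errors).** Under the assumptions of Theorem 3.3(a), Chebyshev's inequality in (1) gives, for all $\beta$ and $x>0$,
$$\mathbb P(\hat\sigma_b^2/\sigma^2<1-2x)\le(K+1)\|w\|^2/x^2+\|w\|_\infty/x.$$
Here we used $4B/(B+x)^2\le1/x$. By Lyapunov's theorem, $\mathrm{CI}_b$ is then asymptotically valid, uniformly in $\beta$, if $\|w\|\to0$ and $\|\ell\|_\infty/\|\ell\|\to0$.

## 5 Covariate models

We now evaluate the rates for the two designs simulated by Shen et al. (2023). Risks are conditional on $X$.

### 5.1 Standard normal model

**Corollary 5.1.** *Let $X$ have independent standard normal entries with $p\ge n$, let Assumption 2.2 hold, and fix $\eta>0$. For large $n$, the following hold with probability at least $1-\eta$, with constants depending only on $\eta$ and $\alpha$.*

*(a) For all $\rho\ge0$,*
$$r(\rho)\asymp n^{-1/2}+(\rho/n)^{1/3}+\rho\,(p-n+1)/n.$$

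*(b) If $p=n$, then $\operatorname{Var}_{\beta,\sigma}(\hat\sigma^2_{\rm LOO})\gtrsim\sigma^4$ for every $\beta$.*

*(c) If $p=n$, then $\inf_{U\text{ valid}}\sup_\rho\mathcal E_U(\rho)/r(\rho)\asymp(\log\log n)^{1/3}$.*

At the interpolation threshold with fixed $\rho>0$, the capped estimator attains the optimal rate $n^{-1/3}$. The leave-one-out estimator is not consistent in mean square, even for pure noise.

These lower bounds are compatible with the root-$n$ rates known for random designs. Those results fix $\beta$ before $X$ is drawn, whereas our supremum is taken given $X$.

### 5.2 Spiked model

In this model, $XX^\top=\sigma_x^2(I_n+M)$, where $M\succeq0$ has rank at most the number $s$ of spikes. If $s\le n/4$, then $n/(4\sigma_x^2)\le T_{\lceil n/2\rceil}\le T_1\le n/\sigma_x^2$. Hence
$$r(\rho)\asymp n^{-1/2}+\rho\sigma_x^2/n.$$
The allocation that splits its mass equally between $1$ and $\lceil n/2\rceil$ attains this order for all $\rho$. The rate depends on the scale $\sigma_x^2$ of the bulk and not on the size of the spikes.

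## 6 Conclusion

The eigenvalues of $XX^\top$ determine how well the noise variance can be estimated on either side of the interpolation threshold. One family of conservative estimators attains these limits and supports finite-sample inference. Its least biased member is the residual mean square in the classical regime, and the normalized squared norm of the interpolator in high dimensions. We have not addressed heteroskedastic errors.

# Supplementary Material

Section A collects three lemmas. Sections B, C and D prove the results of Sections 3, 4 and 5. Write $P_0=\mathsf N(0,I_n)$.

## A Preliminaries

**Lemma A.1.** *We have $q_b(a)\ge1-2\|w(b)\|\sqrt{\log(1/a)}$ and $q_b(a)\ge a^2/e$.*

*Proof.* For $Z=\sum_iw_i\zeta_i^2$ and $s>0$,
$$\mathbb Ee^{-sZ}=\prod_i(1+2sw_i)^{-1/2}\le\min\{e^{-s+s^2\|w\|^2},\,(1+2s)^{-1/2}\}.$$
The first bound gives $\mathbb P(Z\le1-2\|w\|\sqrt x)\le e^{-x}$, as in Laurent and Massart (2000). The second, with $s=1/(2t)$, gives $\mathbb P(Z\le t)\le\sqrt{et}$. ∎

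The next lemma uses the familiar fact that a Gaussian signal can imitate noise.

**Lemma A.2.** *Let $U$ be any statistic and $\delta>\mathcal E_U(\rho)$. Let $\gamma_i\ge0$, with $\gamma_i=0$ whenever $\lambda_i=0$. Let $Q$ be the law under which the $u_i^\top y$ are independent centered normals with variances $(1+\lambda_i\gamma_i)/(1+\delta)$. Then*
$$Q(U<1)\ge(1-\alpha)\,\mathbb P\Big(\sum_i\gamma_i\zeta_i^2\le\rho\Big).$$

*Proof.* Take $\sigma^2=1/(1+\delta)$ and $\beta=\sigma\sum_{\lambda_i>0}\sqrt{\gamma_i/\lambda_i}\,\zeta_iX^\top u_i$. The marginal law of $y$ is $Q$, and $\|\beta\|^2/\sigma^2=\sum_i\gamma_i\zeta_i^2$. Whenever this sum is at most $\rho$, the event $U<(1+\delta)\sigma^2=1$ has conditional probability at least $1-\alpha$. ∎

Let $Q_{m,\delta}$ be the law under which the $u_i^\top y$ are independent centered normals, with variance $1/(1+\delta)$ for $i\le m$ and variance one for $i>m$. For $\delta,\delta'\le1$, a Gaussian integral gives
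$$\int\frac{dQ_{m,\delta}\,dQ_{m',\delta'}}{dP_0}=\left(1-\frac{\delta\delta'}{(1+\delta)(1+\delta')}\right)^{-\min(m,m')/2}\le e^{\delta\delta'\min(m,m')}.\tag{4}$$

**Lemma A.3.** *Suppose $P_0(U<1)\le1/4$ and $\delta>\mathcal E_U(\rho)$. Let $m$ be the smallest integer in $\{0,\dots,n\}$ with $\delta T_{m+1}\le\rho/3$. Then:*

*(a) $m\ge1$ and $\rho/T_m<3\delta$.*

*(b) Every finite mixture $Q$ of the laws $Q_{m,\delta}$ obtained from such pairs $(\rho,\delta)$ has $\chi^2(Q,P_0)\ge1/3$.*

*(c) If $\delta\le1$, then $m\delta^2>1/4$.*

*Proof.* Apply Lemma A.2 with $\gamma_i=\delta/\lambda_i$ for $i>m$ and $\gamma_i=0$ otherwise. By Markov's inequality, $Q_{m,\delta}(U<1)\ge\frac34\cdot\frac23=\frac12$. Since $Q_{0,\delta}=P_0$, we have $m\ge1$. Minimality of $m$ gives the rest of (a).

For $E=\{U<1\}$, the Cauchy–Schwarz inequality gives
$$\tfrac1{16}\le\{Q(E)-P_0(E)\}^2\le\chi^2(Q,P_0)\,P_0(E)\{1-P_0(E)\}\le\tfrac3{16}\chi^2(Q,P_0),$$
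which is (b). Together with (4), it yields $m\delta^2\ge\log(4/3)>1/4$. ∎

## B Deferred proofs from Section 3

### B.1 Proof of Theorem 3.1

*Step 1. Constraints on the mean.* Let $S\in\mathcal C_b$, and let $f(\mu,\sigma)$ be its mean under $\mathsf N(\mu,\sigma^2I_n)$. Since $S$ is integrable under $\mathsf N(0,s^2I_n)$ for every $s$, the function $f$ is smooth and may be differentiated under the integral. Fix $\sigma$ and set
$$A=\frac1{2\sigma^4}\,\mathbb E_{0,\sigma}\big[S\cdot(yy^\top-\sigma^2I_n)\big],\qquad a_i=u_i^\top Au_i.$$
At $\mu=0$, the Hessian of $f$ in $\mu$ is $2A$, and its derivative in $\sigma^2$ is $\operatorname{tr}A$. The identity $f(0,\sigma)=\sigma^2$ therefore gives $\sum_ia_i=1$.

The function $\beta\mapsto f(X\beta,\sigma)-b\|\beta\|^2$ is maximized at zero, so $X^\top AX\preceq bI_p$. Evaluating both quadratic forms at $X^\top u_i$ gives $a_i\le h_i$.

If $\operatorname{rank}X=n$, summing over $i$ gives $1\le bT_1$. Otherwise $b_0=0$. Together with Proposition 2.4, this proves (a).

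*Step 2. The variance.* Under $(0,\sigma)$, we have $\operatorname{Cov}(S,\hat\sigma_b^2)=2\sigma^4\sum_ia_iw_i$ and $\operatorname{Var}(\hat\sigma_b^2)=2\sigma^4\|w\|^2$. Since $\sum_i(a_i-w_i)=0$,
$$\operatorname{Cov}(S-\hat\sigma_b^2,\hat\sigma_b^2)=2\sigma^4\sum_i(a_i-w_i)(w_i-\tau).$$
If $w_i<\tau$, then $w_i=h_i\ge a_i$, so every summand is nonnegative. Expanding the variance of $\hat\sigma_b^2+(S-\hat\sigma_b^2)$ proves (b).

*Step 3. Uniqueness.* Let $\operatorname{rank}X=n$ and $S\in\mathcal C_{b_0}$. For any $\mu\in\mathbb R^n$, the bias of (2) at $\beta=X^\dagger\mu$ is exactly $b_0\|\beta\|^2$. Hence the mean $g(\mu,\sigma)$ of $S-\hat\sigma_{b_0}^2$ is nonpositive, and it vanishes at $\mu=0$.

The average of $g(\mu,\sigma)$ over $\mu\sim\mathsf N(0,\sigma^2I_n)$ is $g(0,\sqrt2\sigma)=0$. By continuity, $g\equiv0$. Completeness of the Gaussian location family proves (c). ∎

### B.2 Proof of Theorem 3.3

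(a) For independent errors,
$$\operatorname{Var}(\xi^\top W\xi)=2\sum_{i\ne j}W_{ij}^2+\sum_iW_{ii}^2(\mathbb E\xi_i^4-1)\le(K+1)\|w\|^2.$$
By (1) and Proposition 2.4, the relative root mean squared error is at most $\sqrt{(K+1)/k}+2\sqrt{B/k}+B$, with $B\le\rho/T_k$. Since $2\sqrt{B/k}\le B+k^{-1/2}$, we obtain, for every $k$,
$$\mathcal R(\hat\sigma^2_{1/T_k},\rho)\le(1+\sqrt{K+1})(k^{-1/2}+\rho/T_k).\tag{5}$$

(b) Suppose $\mathcal R(S,\rho)<M<1/8$. Take $\alpha=1/4$ and $U=S/(1-2M)$. Chebyshev's inequality gives $P_0(U<1)\le1/4$ and $\mathcal E_U(\rho)\le4M/(1-2M)<8M$. Lemma A.3 with $\delta=8M$ now gives
$$r(\rho)\le m^{-1/2}+\rho/T_m\le5\delta=40M.$$
Let $M$ decrease to $\mathcal R(S,\rho)$. ∎

## C Deferred proofs from Section 4

### C.1 Proof of Theorem 4.2

Write $z=z_\alpha$ and fix $\eta\in(0,1)$, which tends to zero at the end.

*Step 1. Duality.* On the probability simplex, let $F(\omega)=\kappa\|\omega\|+\rho\max_i\lambda_i\omega_i$. Apply Theorem 3.1 to $\sum_i\omega_i(u_i^\top y)^2$. It shows that $b'=\max_i\lambda_i\omega_i$ satisfies $b'\ge b_0$ and $\|w(b')\|\le\|\omega\|$. Conversely, $F(w(b'))\le\kappa\|w(b')\|+\rho b'$ for every $b'\ge b_0$. Thus (3) is attained, and $\Delta=\min F$.

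Now $F(\omega)$ is the maximum of $\sum_i\omega_i(\lambda_i\gamma_i+d_i)$ over $\gamma\ge0$, $\sum_i\gamma_i\le\rho$ and $\|d\|\le\kappa$. By the minimax theorem, some such pair satisfies $\lambda_i\gamma_i+d_i\ge\Delta$ for all $i$.

Replace $\gamma_i$ by $\min(\gamma_i,\Delta/\lambda_i)$, or by zero if $\lambda_i=0$. Then replace $d_i$ by $\Delta-\lambda_i\gamma_i$. Neither step violates the constraints, and now
$$\lambda_i\gamma_i+d_i=\Delta,\qquad0\le d_i\le\Delta.$$
For a minimizer $b$ of (3) and $w=w(b)$,
$$\Delta=\sum_iw_i\lambda_i\gamma_i+\langle w,d\rangle\le\rho b+\kappa\|w\|=\Delta.$$
Equality forces $d=\kappa w/\|w\|$. Consequently,
$$\|w\|_\infty/\|w\|\le\Delta/\kappa,\qquad\|w\|\le\Delta/\kappa.\tag{6}$$

*Step 2. Upper bound in case (i).* By (6) and Lyapunov's theorem, $(\sum_iw_i\zeta_i^2-1)/(\sqrt2\|w\|)$ is asymptotically standard normal. So $q_b(\alpha)=1-(z+o(1))\sqrt2\|w\|$.

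On $\Theta(\rho)$, we have $B\le\rho b$ in (1), and the linear term has variance at most $4\Delta^3/\kappa^2=o(\Delta^2)$. Also $\eta\Delta/2\ge\eta z\sqrt2\|w\|$. Uniformly on $\Theta(\rho)$, the event
$$\hat\sigma_b^2/\sigma^2\le1+\rho b+z\sqrt2\|w\|+\eta\Delta$$
therefore has probability at least $\Phi((1+\eta)z)-o(1)$, which eventually exceeds $1-\alpha$. Dividing by $q_b(\alpha)$ bounds the excess by $(1+\eta+o(1))\Delta$.

*Step 3. Lower bound in case (i).* Suppose that, along a subsequence, a valid $U$ has $\mathcal E_U(\rho)<\delta=(1-\eta)\Delta$. Obtain $\gamma'$ from $(1-\eta)\gamma$ by setting its $\min(n,\lceil1/\Delta\rceil)$ largest entries to zero.

Then $\sum_i\gamma_i'\le(1-\eta)\rho$ and $\max_i\gamma_i'\le\rho\Delta$. Chebyshev's inequality gives $\mathbb P(\sum_i\gamma_i'\zeta_i^2>\rho)\le2\Delta/\eta^2$. By Lemma A.2, the corresponding law satisfies $Q(U<1)\ge1-\alpha-o(1)$.

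The variances under $Q$ are $1-a_i$, where $a_i=(\delta-\lambda_i\gamma_i')/(1+\delta)\in[0,\Delta]$. Moreover,
$$\|a\|^2\le(1-\eta)^2\kappa^2+\lceil1/\Delta\rceil\Delta^2.$$
Pass to a subsequence with $\|a\|/\sqrt2\to s\le2(1-\eta)z$. Under $P_0$, with $\zeta_i=u_i^\top y$,
$$\log\frac{dQ}{dP_0}=-\frac12\sum_i\left\{\log(1-a_i)+\frac{a_i\zeta_i^2}{1-a_i}\right\}\ \Rightarrow\ \mathsf N(-s^2/2,s^2),$$
because $\max_ia_i\to0$. Since $P_0(U<1)\le\alpha$, the Neyman–Pearson lemma and Le Cam's third lemma give
$$\limsup Q(U<1)\le\Phi(s-z)\le\Phi((1-2\eta)z)<1-\alpha.$$
This is a contradiction.

*Step 4. Case (ii).* By case (i) and a subsequence argument, we may assume that $\Delta$ is bounded away from zero. Since $\|w(b_0)\|^2\le1/(\lambda_1T_1)\to0$,
$$\rho/T_1\le\rho b\le\Delta\le\rho/T_1+o(1).$$
Hence $\kappa\|w\|=\Delta-\rho b\to0$ and $q_b(\alpha)\to1$. By (1), $U_b(\alpha)/\sigma^2\le1+(1+o_P(1))\Delta$ uniformly on $\Theta(\rho)$. This is the upper bound.

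For the lower bound, suppose a valid $U$ has $\mathcal E_U(\rho)<\delta=(1-\eta)\rho/T_1$ along a subsequence. Apply Lemma A.2 with $\gamma_i=\delta/\lambda_i$, so that $Q=P_0$. Here $\sum_i\gamma_i=(1-\eta)\rho$ and $\max_i\gamma_i\le\rho/(\lambda_1T_1)=o(\rho)$. We obtain $\alpha\ge(1-\alpha)(1-o(1))$, a contradiction. ∎

### C.2 Proof of Theorem 4.3

(a) Validity follows from Proposition 4.1 and a union bound. Let $k$ attain $\Psi=\Psi_\pi(\rho)$. Constants below depend only on $\alpha$.

By (5) and Markov's inequality, $\hat\sigma^2_{1/T_k}/\sigma^2\le1+C\Psi$ with probability at least $1-\alpha$ on $\Theta(\rho)$. Lemma A.1 gives $q_{1/T_k}(\alpha\pi_k)\ge1-C\Psi$. This proves the claim if $C\Psi\le1/2$.

Otherwise, use the index $1$. Its quantile is at least $\alpha^2/(4e)$, and $\rho/T_1\le\Psi$. By (5), the excess is at most $C'(1+\Psi)\le C''\Psi$.

(b) *Step 1. Grouping the radii.* Lemma A.3(c) implies that $\mathcal E_U(\rho)\ge1/(2\sqrt n)$. For each $\rho$ with $\mathcal E_U(\rho)\le1/2$, put $\delta(\rho)=2\mathcal E_U(\rho)$, and let $m(\rho)$ be the integer in Lemma A.3. Assign $\rho$ to group $j$ if $2^j\le m(\rho)<2^{j+1}$.

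From each nonempty group, choose a radius whose $\delta$ is at most twice the infimum of $\delta$ over that group. Denote its parameters by $(m_j,\delta_j)$, and put $L_j=m_j\delta_j^2>1/4$.

*Step 2. The sum $Z=\sum_je^{-L_j}$ is at most $24$.* We may assume that some group is nonempty. Let
$$Q=Z^{-1}\sum_je^{-L_j}Q_{m_j,\delta_j},\qquad c_{ij}=\frac{\min(m_i,m_j)}{\sqrt{m_im_j}}.$$
We have $c_{ii}=1$ and $c_{ij}\le2^{(1-|i-j|)/2}$ for $i\ne j$. The symmetric matrix $(c_{ij})$ thus has row sums, and hence norm, at most $8$.

For $0\le c\le1$ and $x\ge0$, convexity gives $e^{cx}-1\le ce^x$. By Lemma A.3(b), (4) and $\sqrt{L_iL_j}\le(L_i+L_j)/2$,
$$\frac13\le\frac1{Z^2}\sum_{i,j}e^{-L_i-L_j}\left(e^{c_{ij}\sqrt{L_iL_j}}-1\right)\le\frac1{Z^2}\sum_{i,j}c_{ij}e^{-L_i/2}e^{-L_j/2}\le\frac8Z.$$

*Step 3. The allocation.* Put mass $e^{-L_j}/48$ at $2^j$ for each nonempty group, and an additional mass $1/2$ at $1$. For $\rho$ in group $j$ and $k=2^j$,
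$$\frac{\log(e/\pi_k)}k\le\frac{21L_j}k\le42\delta_j^2\le168\,\delta(\rho)^2,\qquad\frac\rho{T_k}\le\frac\rho{T_{m(\rho)}}<3\delta(\rho).$$
So $\Psi_\pi(\rho)\le16\delta(\rho)=32\,\mathcal E_U(\rho)$.

If instead $\mathcal E_U(\rho)>1/2$, Lemma A.3(a) gives $\rho/T_1\le3\mathcal E_U(\rho)$. Then $\Psi_\pi(\rho)\le\sqrt{\log(2e)}+3\mathcal E_U(\rho)\le6\mathcal E_U(\rho)$. ∎

### C.3 Proof of Theorem 4.4

Since $v^\top\hat\beta\sim\mathsf N(v^\top\beta,\sigma^2\|\ell\|^2)$, part (a) follows from Proposition 4.1 and a union bound. For (b), we have $a\to0$, and Lemma A.1 gives $q_b(a)\ge1-o(1)$. Jensen's inequality and Proposition 2.4 complete the bound. Attainment in (c) follows from (b), because $\|w(b_0)\|^2\le1/(\lambda_1T_1)$.

For the lower bound, we combine a Gaussian prior with a classical average-length argument (cf. Pratt, 1961). Normalize $\|\ell\|=1$, and fix $M>1$ and $\eta\in(0,1)$. Put $\delta=(1-\eta)\rho/T_1$ and $s^2=1+\delta$. Take $\sigma=1$ and
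$$\beta=X^\dagger(s\theta\ell+\sqrt\delta\,\zeta),\qquad\theta\sim\mathrm{Unif}[-M,M]\text{ independent of }\zeta.$$
We have $\|X^\dagger s\theta\ell\|^2\le M^2(1+\delta)/\lambda_1=o(\rho)$. Also, $\delta\|X^\dagger\zeta\|^2/\rho\to1-\eta$ in probability. Hence $\|\beta\|^2\le\rho$ with probability tending to one.

Given $\theta$, the law of $y$ is $\mathsf N(s\theta\ell,s^2I_n)$. This is also the model law with coefficient $s\theta X^\dagger\ell$ and noise level $s$, for which the target equals $s\theta$. The set $J=(\mathrm{CI}/s)\cap[-M,M]$ therefore satisfies $\mathbb P(\theta\in J)\ge1-\alpha$.

The posterior of $\theta$ is $\mathsf N(t,1)$ truncated to $[-M,M]$, where $t=\ell^\top y/s$. Let $o_M(1)$ denote terms that vanish as $M\to\infty$, uniformly in the design. The event $|t|\le M-\sqrt M$ has probability $1-o_M(1)$. On it, the posterior density is at most $(1+o_M(1))\phi(x-t)$. With $z'=z_{\alpha/2}$,
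$$1-\alpha-o_M(1)\le\mathbb E\int_J\phi(x-t)\,dx\le1-\alpha+\phi(z')(\mathbb E|J|-2z').$$
The last inequality uses $\int(\phi-\phi(z'))_+=1-\alpha-2z'\phi(z')$. Thus $\mathbb E|J|\ge2z'-o_M(1)$.

Since $|J|\le2M$, the event $\|\beta\|^2>\rho$ contributes only $o(1)$ to this mean. The supremum in (c) is therefore at least $s\{2z'-o_M(1)-o(1)\}$, where $s^2\ge(1-\eta)(1+\rho/T_1)$. Take the limit along the sequence, then let $M\to\infty$ and $\eta\to0$. ∎

## D Deferred proofs from Section 5

We prove Corollary 5.1. Let $s_1\le\dots\le s_p$ be the singular values of a $p\times p$ standard normal matrix. We use three known bounds, with universal constants:
$$\mathbb P(s_i>Cti/\sqrt p)\le e^{-cti}\ \ (t>1),\qquad\mathbb P(s_i<ci/\sqrt p)\le Ce^{-ci},\qquad\mathbb P(s_1<t/\sqrt p)\le Ct\ \ (t>0).$$
For the first two, see Szarek (1991) and Wei (2016, Theorem 1.6 and Corollary 1.11). The third is due to Edelman (1988).

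A union bound, using the third inequality for small $i$, gives $s_i^2\asymp i^2/p$ simultaneously for all $i$. Here and below, constants are chosen so that the finitely many exceptional events have total probability at most $\eta$.

*(a)* Put $d=p-n$ and complete $X$ to a square Gaussian matrix. Interlacing gives $s_i^2\le\lambda_i\le s_{i+d}^2$. Therefore
$$T_k\gtrsim\sum_{i=k}^n\frac p{(i+d)^2}\gtrsim\frac n{k+d}\qquad(k\le\lceil n/2\rceil).$$
The reverse bound holds for every $k$. If $d\le k$, then $p\le2n$ and $T_k\lesssim p/k\lesssim n/(k+d)$. If $d>k$, use $1/G_{ii}\sim\chi^2_{d+1}$, which gives $\mathbb ET_1=n/(d-1)$. Markov's inequality then gives $T_k\le T_1\lesssim n/(k+d)$.

It follows that $r(\rho)\asymp\min_{k\le\lceil n/2\rceil}\{k^{-1/2}+\rho(k+d)/n\}$. Each of the three terms in (a) bounds this minimum from below, up to a constant. The choice $k=\lceil\min\{(n/\rho)^{2/3},n/2\}\rceil$ gives the matching upper bound.

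*(b)* Given the eigenvalues, the eigenvectors may be taken Haar distributed, so $\mathbb E[u_1^\top Du_1\mid\lambda]\le3T_1/n$. Also $\mathbb E\sum_i1/G_{ii}=n$. By Markov's inequality and $T_1\lesssim n$, we have $u_1^\top Du_1\lesssim1$ and $\sum_i1/G_{ii}\lesssim n$.

Jensen's inequality and $G^2\preceq G/\lambda_1$ give, respectively,
$$u_1^\top GD^{-2}Gu_1\ge\lambda_1^{-2}(u_1^\top Du_1)^{-2}\gtrsim\lambda_1^{-2},\qquad\operatorname{tr}(GD^{-2}G)\le\lambda_1^{-1}\sum_i\frac1{G_{ii}}\lesssim\frac n{\lambda_1}.$$
Hence $\|A_{\rm LOO}\|_{\rm op}\gtrsim1/(n\lambda_1)\gtrsim1$. For every $\beta$, the variance of $\hat\sigma^2_{\rm LOO}$ is at least $2\sigma^4\|A_{\rm LOO}\|_F^2$.

*(c)* For the upper bound, put mass $1/2$ at $1$ and mass $1/4$ at $\lceil n/2\rceil$. Spread the rest evenly over the powers of two not exceeding $n/2$. Let $L=\log\log n$ and $k_*=L^{1/3}(n/\rho)^{2/3}$.

Evaluate $\Psi_\pi$ at $k=1$ if $k_*<1$, at $k=\lceil n/2\rceil$ if $k_*>n/2$, and at the power of two in $(k_*/2,k_*]$ otherwise. In each case,
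$$\Psi_\pi(\rho)\lesssim n^{-1/2}+(L\rho/n)^{1/3}+\rho/n\lesssim L^{1/3}r(\rho).$$
Theorem 4.3(a) gives the upper bound.

For the lower bound, suppose a valid $U$ has $\mathcal E_U\le Mr$ at all radii, and take $\pi$ from Theorem 4.3(b). For $1\le N\le n$, part (a) gives $r(nN^{-3/2})\asymp N^{-1/2}$. With $H=\max(2,CM)$, there is thus an index $k$ such that
$$\sqrt{\log(e/\pi_k)/k}+kN^{-3/2}\le HN^{-1/2}.$$
This forces $N/H^2\le k\le HN$ and $\pi_k\ge e^{-H^3}$. The choices $N=1,H^4,H^8,\dots$ give at least $\log n/(4\log H)$ distinct indices. Since $\sum_k\pi_k\le1$, we obtain $\log n\le4e^{H^3}\log H$. Hence $M\gtrsim(\log\log n)^{1/3}$ for large $n$. ∎
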